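# Representing Logistic Regression Models by Bayesian Network Classifiers without Triangulation

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network classifier (BNC) is known to be equivalent to its associated logistic regression (LR) specification exactly when its graph is subperfect. We ask the reverse question: given an LR specification, how many parents per attribute does a BNC need in order to reproduce it? The known equivalence gives an answer by triangulating the interaction graph, at a cost equal to its treewidth.

We show that the true cost depends on the number $k$ of classes. For two classes, any acyclic orientation of the interaction graph suffices. For $k$ classes, the network must contain the fill-in arcs that come from paths with at most $k-1$ edges, and this threshold is sharp.

For planar interaction graphs on $d$-valued attributes, the worst-case number of parents is $\Theta(k)$ to reproduce all models, $(1+o(1))\log_d k$ to reproduce almost all of them, and constant to approximate them. None of these grows with the number of attributes. The same holds for every proper minor-closed family of unbounded treewidth.

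## 1. Introduction

The log posterior odds of a Bayesian network classifier are a sum of local terms, so every BNC is a logistic regression model. Roos et al. (2005) gave a graphical condition under which the regression coefficients are unconstrained. Feelders and Ivanovs (n.d.) call this condition subperfectness, give a non-redundant form of the mapping, and prove that the condition is also necessary.

Their proof contains an asymmetry. Their algorithm for recovering network parameters from regression coefficients runs on any graph, and it always matches the coefficients that involve an attribute together with its own parents. The coefficients it may fail to match involve unconnected parents. Those terms are created by the mapping, and someone who starts from an LR specification has no use for them. This suggests asking whether they can be held at zero while the wanted coefficients vary freely.

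If they cannot, the interaction graph has to be triangulated. For interactions between neighbouring pixels of an $m\times m$ image, some pixel then has $m$ parents. In this paper we show that two parents suffice for two classes, that $2k-2$ suffice for $k$ classes, and that linear growth in $k$ is unavoidable for large images. More generally, we determine the order of growth for every minor-closed family of interaction graphs.

Section 2 fixes notation. Section 3 solves the two-class case in closed form. Section 4 treats any number of classes and proves the main theorem. Section 5 discusses earlier work, section 6 gives two examples, and section 7 concludes.

## 2. Preliminaries

### 2.1. Bayesian Network Classifiers

The class variable $X_0$ takes values $0,\dots,k-1$, where $k\ge2$. The attributes are indexed by $A=\{1,\dots,n\}$, and $X_i$ takes values in $\mathcal X_i=\{0,\dots,d_i-1\}$, where $d_i\ge2$. We write $\mathbf x$ for a vector of attribute values and $\mathbf x_S\in\mathcal X_S$ for its restriction to $S$. With $I$ the indicator function, we put $\xi_i=I(x_i\ne0)$. All probabilities are strictly positive.

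A *structure* is a directed acyclic graph $D$ on $A$, with parent sets $\pi(i)$. The class is an additional parent of every attribute. The *width* of $D$ is $\max_i|\pi(i)|$. A BNC on $D$ consists of a class prior and class-conditional distributions $P_0,\dots,P_{k-1}$ that factorize according to $D$. The set of resulting posteriors is $M^{BN(D)}$.

Nothing is lost by making $X_0$ a parent of all attributes. In an arbitrary BNC, the posterior involves only the tables of $X_0$ and its children. We may therefore make the other attributes independent and uniform, join the parents of $X_0$, and reverse the arcs into $X_0$. The resulting width is at most the largest number of attribute parents of a node, including $X_0$, in the original network.

### 2.2. Logistic Regression

An *LR specification* is a family $\mathcal S$ of subsets of $A$ that contains all singletons and is closed under taking subsets. Its *interaction graph* $H$ has the two-element members of $\mathcal S$ as edges. Let $L(\mathcal S)$ be the space of functions $\sum_{S\in\mathcal S}f_S(\mathbf x_S)$. It has the basis

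$$\prod_{i\in S}I(x_i=c_i),\qquad S\in\mathcal S,\quad 1\le c_i\le d_i-1. \tag{1}$$

The set $M^{L(\mathcal S)}$ consists of the models

$$P(X_0=a\mid\mathbf x)\propto e^{f_a(\mathbf x)},\qquad f_0,\dots,f_{k-1}\in L(\mathcal S). \tag{2}$$

The coefficients of $f_1-f_0,\dots,f_{k-1}-f_0$ in the basis (1) form the parameter vector $\beta$.

**Definition 1.** A structure $D$ *represents* a model if the model lies in $M^{BN(D)}$. It *contains* $\mathcal S$ if $M^{L(\mathcal S)}\subseteq M^{BN(D)}$. We write

- $w_k(\mathcal S)$ for the least width of a structure that contains $\mathcal S$;
- $w_k^{\rm gen}(\mathcal S)$ for the least width of a structure that represents every $\beta$ outside a Lebesgue null set;
- $w_k^{\rm app}(\mathcal S)$ for the least width of a structure $D$ such that $M^{L(\mathcal S)}$ lies in the closure of $M^{BN(D)}$.

Clearly $w_k^{\rm app}\le w_k^{\rm gen}\le w_k$. We say that a positive function *factorizes* according to $D$ if it does so after normalization.

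**Lemma 2.** *$D$ represents the model (2) if and only if there is a positive function $q(\mathbf x)$ such that $qe^{f_a}$ factorizes according to $D$ for every $a$.*

*Proof:* A joint distribution has posterior (2) exactly when it is proportional to $q(\mathbf x)e^{f_a(\mathbf x)}$ for some positive $q$. The class prior is unrestricted. □

### 2.3. Orderings of Graphs

Fix an ordering of the vertices of $H$. Let $R_r(i)$ be the set of vertices $j<i$ that are joined to $i$ by a path with at most $r$ edges, all of whose interior vertices come after $i$. Put

$$s_r(H)=\min_{\text{orderings}}\ \max_i|R_r(i)|.$$

The number $s_r(H)+1$ is the *strong $r$-colouring number* (Kierstead & Yang, 2003). At the two extremes, $s_1$ is the degeneracy and $s_\infty$ is the treewidth.

The structure with parent sets $R_\infty(i)$ is the triangulation obtained by eliminating the vertices from last to first. Every product of positive functions on complete sets of $H$ factorizes according to it (Rose et al., 1976; Lauritzen, 1996). Taking $q=1$ in lemma 2 gives the known bound

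$$w_k(\mathcal S)\le s_\infty(H). \tag{3}$$

## 3. Mapping for Two Classes

For two classes no fill-in arcs are needed.

**Theorem 3.** *Let $k=2$. A structure $D$ contains $\mathcal S$ if and only if the endpoints of every edge of $H$ are adjacent in $D$. Hence $w_2(\mathcal S)=s_1(H)$.*

*Proof:* Necessity is part of theorem 5 below. For sufficiency, order the attributes topologically. Each nonempty $S\in\mathcal S$ is then contained in $\{i\}\cup\pi(i)$, where $i$ is its last element.

Replace each indicator in (1) by $I(x_i=c_i)-1/d_i$. The new products also span $L(\mathcal S)$, because $\mathcal S$ is closed under subsets. Grouping them by their last index gives

$$f_1-f_0=c+\sum_i g_i(x_i,\mathbf x_{\pi(i)}),\qquad \sum_{x_i}g_i(x_i,\mathbf x_{\pi(i)})=0. \tag{4}$$

Let $\tau(s)=s/(e^s-1)$, with $\tau(0)=1$. This function is positive and satisfies $e^s\tau(s)=\tau(s)+s$. Put $N_i=\sum_{x_i}\tau(g_i)$ and

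$$P_0(x_i\mid\mathbf x_{\pi(i)})=\frac{\tau(g_i)}{N_i},\qquad P_1(x_i\mid\mathbf x_{\pi(i)})=\frac{\tau(g_i)+g_i}{N_i}.$$

Both tables are positive, both sum to one by (4), and their ratio is $e^{g_i}$. With prior odds $e^c$, the log posterior odds are $f_1-f_0$. □

This is consistent with the necessity of subperfectness. That result concerns the specification associated with $D$, which also includes interactions between unconnected parents.

## 4. Generalization to $k$ Classes

For a family $\mathcal F$ of graphs, let $w_k(\mathcal F)$ be the supremum of $w_k(\mathcal S)$ over all specifications with interaction graph in $\mathcal F$ and with $d$ values per attribute. Define $w_k^{\rm gen}(\mathcal F)$ and $w_k^{\rm app}(\mathcal F)$ likewise. A minor-closed family is *proper* if it omits some graph. Our main theorem is the following.

**Theorem 4.** *Fix $d\ge2$ and a proper minor-closed family $\mathcal F$ of unbounded treewidth. Then*

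*a) $w_k^{\rm app}(\mathcal F)$ is finite and does not depend on $k$;*

*b) $w_k^{\rm gen}(\mathcal F)=\log_d k+O(\sqrt{\log k})$;*

*c) $w_k(\mathcal F)=\Theta(k)$.*

*For planar graphs, $w_k^{\rm app}=5$ and $\lfloor (k-1)/2\rfloor\le w_k\le 6k-4$.*

The other minor-closed families are simple. For bounded treewidth all three quantities are bounded, by (3). For the family of all graphs they are infinite, by theorem 5.

Sections 4.1 to 4.4 apply to arbitrary graphs and cardinalities. We combine their results in section 4.5.

### 4.1. Approximate representation

**Theorem 5.** *For every $k$, $M^{L(\mathcal S)}$ lies in the closure of $M^{BN(D)}$ if and only if the endpoints of every edge of $H$ are adjacent in $D$. Hence $w_k^{\rm app}(\mathcal S)=s_1(H)$.*

*Proof:* Order the attributes topologically, and suppose the condition holds. Grouping the terms (1) by their last index gives $f_a=c_a+\sum_i g_{a,i}(x_i,\mathbf x_{\pi(i)})$, where $g_{a,i}=0$ when $x_i=0$. Take the prior proportional to $e^{c_a}$, and the table of $X_i$ in class $a$ proportional to $\varepsilon^{\xi_i}e^{g_{a,i}}$. The factors $\varepsilon^{\xi_i}$ cancel from the posterior, and the normalizers of the tables tend to $1$ as $\varepsilon\to0$. So the posterior tends to (2).

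Conversely, let $j<i$ be adjacent in $H$ but not in $D$. In both $P_0$ and $P_1$, the variables $\xi_i$ and $\xi_j$ are independent given $\mathbf x_{\pi(i)}=\mathbf 0$. Suppose that the log odds of class 1 against class 0 differ from $\xi_i\xi_j$ by less than $1/4$ everywhere. Then $P_1/P_0=Ce^{\xi_i\xi_j+\eta}$, with $C$ constant and $|\eta|<1/4$. A relation of the same form holds for the marginals of $(\xi_i,\xi_j,\mathbf x_{\pi(i)})$. The two conditional log cross-product ratios of $\xi_i$ and $\xi_j$ therefore differ. But both are zero, a contradiction. □

### 4.2. A necessary condition

By lemma 2, a single factor $q$ must produce the independences of $D$ in all classes at once. The next lemma limits the number of classes in which it can make the two ends of a path independent.

Let $v_0,\dots,v_r$ be a path in $H$, with $r\ge1$, and let

$$h(\mathbf x)=\sum_{s=1}^r I(\xi_{v_{s-1}}\ne\xi_{v_s}). \tag{5}$$

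This function belongs to $L(\mathcal S)$. Let $Z\subseteq A$ be disjoint from the path. For a function $Q(\mathbf x)$ and $u,v\in\{0,1\}$, let $Q_{uv}$ be the sum of $Q(\mathbf x)$ over all $\mathbf x$ with $\mathbf x_Z=\mathbf 0$, $\xi_{v_0}=u$ and $\xi_{v_r}=v$. Put

$$\Delta(Q)=Q_{00}Q_{11}-Q_{01}Q_{10}. \tag{6}$$

If $Q$ is proportional to a distribution in which $X_{v_0}$ and $X_{v_r}$ are independent given $\mathbf X_Z$, then $\Delta(Q)=0$.

**Lemma 6.** *For every positive function $Q$, the equation $\Delta(Qt^h)=0$ has at most $r$ solutions $t>0$.*

*Proof:* Each $(Qt^h)_{uv}$ is a polynomial in $t$ of degree at most $r$. The number $h$ is even when $\xi_{v_0}=\xi_{v_r}$ and odd otherwise. Both products in (6) therefore contain only even powers of $t$. So $\Delta(Qt^h)$ is a polynomial of degree at most $r$ in $t^2$.

Its constant term is the product of the constant terms of $(Qt^h)_{00}$ and $(Qt^h)_{11}$. These are positive, since $h=0$ when $\xi$ is all zero or all one along the path. The polynomial is thus nonzero and has at most $r$ roots. □

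**Theorem 7.** *If $D$ contains $\mathcal S$, then in every topological ordering of $D$,*

$$R_{k-1}(i)\subseteq\pi(i)\quad\text{for all } i. \tag{7}$$

*Hence $w_k(\mathcal S)\ge s_{k-1}(H)$.*

*Proof:* Suppose $j\in R_{k-1}(i)\setminus\pi(i)$, as witnessed by a path with $r\le k-1$ edges. This path is disjoint from $Z=\pi(i)$, because its interior comes after $i$. Define $h$ by (5), and take the model $f_a=ah$.

A BNC that represents this model has $P_a\propto P_0e^{ah}$. In each class, $X_i$ is independent of $X_j$ given $\mathbf X_Z$. Thus $\Delta(P_0t^h)$ vanishes at the $k$ points $1,e,\dots,e^{k-1}$, contradicting lemma 6. □

### 4.3. A sufficient condition

The factor $q$ can cancel any given term in one class of our choice. By choosing different classes for different terms, we leave a different sparse graph in each class.

Give every nonempty $S\in\mathcal S$ a label $\lambda(S)\in\{0,\dots,k-1\}$. Let $H_a$ be the graph on $A$ in which two vertices are adjacent if they lie in a common set whose label is not $a$.

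**Lemma 8.** *Fix a topological ordering of $D$. Suppose that, for all $i$ and $a$, $\pi(i)$ includes the set $R_\infty(i)$ computed in $H_a$. Then $D$ contains $\mathcal S$.*

*Proof:* Write $f_a=c_a+\sum_{S\neq\emptyset}f_{a,S}(\mathbf x_S)$ and take

$$q=\exp\Big(-\sum_{S\ne\emptyset}f_{\lambda(S),S}\Big).$$

In $qe^{f_a}$ all terms with label $a$ cancel. What remains is a product of functions on complete sets of $H_a$, which factorizes according to $D$ by section 2.3. Now apply lemma 2. □

**Theorem 9.** *Condition (7), for any one topological ordering, is necessary and sufficient for $D$ to contain $\mathcal S$ in each of the following cases:*

*a) $k=2$;*

*b) $k\ge n$;*

*c) $H$ is a disjoint union of paths and cycles, and $k$ is arbitrary.*

*In particular, $w_k(\mathcal S)$ equals the treewidth of $H$ when $k\ge n$.*

*Proof:* Necessity is theorem 7. Case a) is theorem 3. In case b) we have $R_{k-1}=R_\infty$, so $q=1$ works.

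In case c), label singletons and subsets of triangles arbitrarily. This is harmless because $R_\infty=R_1$ in a triangle. In every other component, list the edges consecutively, starting at the earliest vertex if the component is a cycle. Label them $0,1,\dots,k-1,0,1,\dots$ in turn.

A path that witnesses $j\in R_\infty(i)$ cannot have the earliest vertex of a cycle in its interior. Its edges are therefore consecutive in the list. If it has at least $k$ edges, it carries every label and lies in no $H_a$. So (7) implies the hypothesis of lemma 8. □

### 4.4. Representation of almost all models

The model used in theorem 7 is special. For typical coefficients, a block of about $\log k$ attributes has enough freedom to absorb small normalization errors in all $k$ classes. We use this to make the approximation of theorem 5 exact.

Partition $A$ into blocks $B_1,\dots,B_t$. Let $C_s$ be the set of neighbours of $B_s$ in earlier blocks, with $C_{t+1}=\emptyset$. Order the attributes block by block. Give each attribute in $B_s$ the following parents: its predecessors in $B_s$, and all of $(C_s\cup C_{s+1})\setminus B_s$. The width of this structure is

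$$\max_s\Big(|B_s|-1+\big|(C_s\cup C_{s+1})\setminus B_s\big|\Big). \tag{8}$$

**Lemma 10.** *If $|\mathcal X_{B_s}|\ge k$ for all $s\ge2$, this structure represents almost every model in $M^{L(\mathcal S)}$.*

*Proof:* If $t=1$ the structure is complete, so assume $t\ge2$. Take $f_0=0$. Group the terms (1) by the last block they meet, to obtain $f_a=c_a+\sum_s g_{a,s}$. The function $W_{a,s}=e^{g_{a,s}}$ depends only on $\mathbf x_{B_s\cup C_s}$, and equals $1$ when $\mathbf x_{B_s}=\mathbf 0$.

Call $\beta$ *regular* if, for every $s\ge2$ and every $\mathbf x_{C_s}$, the matrix $(W_{a,s})$ has rank $k$, where rows are indexed by $a$ and columns by $\mathbf x_{B_s}$. To see that almost every $\beta$ is regular, let $\nu(\mathbf x_{B_s})$ be the integer with mixed-radix digits $\mathbf x_{B_s}$. Using main effects alone, we can make $g_{a,s}=a\nu$. The columns $\nu=0,\dots,k-1$ then form a nonsingular Vandermonde matrix. Their determinant is thus a nonzero analytic function of $\beta$, and it vanishes only on a null set.

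Fix a regular $\beta$. For $s\ge2$, let $q_s^0(\mathbf x_{B_s})$ equal $1$ at $\mathbf 0$ and $\varepsilon_s>0$ elsewhere. Put

$$Z_{a,s}(\mathbf x_{C_s})=\sum_{\mathbf x_{B_s}}q_s^0W_{a,s},\qquad Z_{a,t+1}=1.$$

Note that $Z_{a,s}\to1$ as $\varepsilon_s\to0$. We construct positive functions $q_s$ of $\mathbf x_{B_s\cup C_s\cup C_{s+1}}$, not depending on $a$, such that

$$\sum_{\mathbf x_{B_s}}q_sW_{a,s}Z_{a,s+1}=Z_{a,s},\qquad a=0,\dots,k-1. \tag{9}$$

Start with $\varepsilon_2=1$, and suppose $\varepsilon_s$ has been fixed for some $2\le s<t$. For each value of the variables outside $B_s$, equation (9) is a system of $k$ linear equations in the values of $q_s$. As $\varepsilon_{s+1}\to0$, its matrix tends to a matrix of rank $k$, and $q_s^0$ solves the limiting system.

Choose $k$ columns that are independent in the limit, and hold the other unknowns at their values in $q_s^0$. The resulting solution tends to $q_s^0$. There are finitely many systems, so one sufficiently small $\varepsilon_{s+1}$ makes all the solutions positive. Fix this value and continue. For the last block take $q_t=q_t^0$. For the first block take $q_1=1$ and define $Z_{a,1}$ by (9). This is a constant, since $C_2\subseteq B_1$.

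By (9), $q_sW_{a,s}Z_{a,s+1}/Z_{a,s}$ is a conditional distribution of block $B_s$ given $(C_s\cup C_{s+1})\setminus B_s$. The product of these distributions factorizes according to our structure, by the chain rule within each block. The product telescopes to

$$\frac{e^{-c_a}}{Z_{a,1}}\Big(\prod_s q_s\Big)e^{f_a},$$

and lemma 2 applies. □

For example, let $b=\lceil\log_2k\rceil$ and cut an ordering that attains $s_1(H)$ into blocks of size $b$, allowing a smaller first block. Then $|C_s|\le b\,s_1(H)$, so every specification satisfies

$$w_k^{\rm gen}(\mathcal S)\le(2s_1(H)+1)\lceil\log_2k\rceil-1.$$

In the other direction, a structure that omits any fill-in arc fails almost everywhere once there are enough classes.

**Lemma 11.** *Suppose $R_\infty(i)\not\subseteq\pi(i)$ for some $i$ in a topological ordering of $D$. Let $p=\sum_j(d_j-1)|\mathcal X_{\pi(j)}|$. If $k-1>p$, the parameter vectors represented by $D$ form a null set.*

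*Proof:* Take a path that witnesses the assumption, and define $\Delta$ with $Z=\pi(i)$. Take $f_0=0$ and let $N=\dim L(\mathcal S)$. Describe $f\in L(\mathcal S)$ by the vector $\gamma\in\mathbb R_{>0}^N$ of its exponentiated coefficients. Let $\theta$ range over the $p$ free parameters of a positive distribution $P_\theta$ on $D$.

The function $F(\theta,\gamma)=\Delta(P_\theta e^f)$ is a polynomial. By lemma 6, applied with $f=(\ln t)h$, the polynomial $F(\theta,\cdot)$ is nonzero for every $\theta$. Hence the semialgebraic set

$$\{(\theta,\gamma_1,\dots,\gamma_{k-1}):F(\theta,\gamma_a)=0\text{ for all }a\}$$

has dimension at most $p+(k-1)(N-1)<(k-1)N$. Every represented model lies in its projection onto the $\gamma$ coordinates. Projection does not increase semialgebraic dimension (Bochnak et al., 1998), so these models form a null set. □

### 4.5. Minor-closed families

A *layering* assigns an integer layer to each vertex, so that adjacent vertices differ by at most one. A graph has *layered treewidth* at most $\ell$ if it has a layering and a tree decomposition in which each bag contains at most $\ell$ vertices of each layer. This property passes to subgraphs. The *torso* of a bag is the subgraph it induces, with its intersection with each neighbouring bag made complete.

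We use the following published results, in which $\mathcal F$ is a proper minor-closed family.

- **(G1)** The graphs in $\mathcal F$ have bounded degeneracy (Mader, 1967).
- **(G2)** If $\mathcal F$ has unbounded treewidth, it contains all square grids (Robertson & Seymour, 1986).
- **(G3)** Every $N$-vertex graph in $\mathcal F$ can be split, by deleting $O(\sqrt N)$ vertices, into two parts of at most $2N/3$ vertices each with no edges between them (Alon et al., 1990).
- **(G4)** Planar graphs have layered treewidth at most $3$ (Dujmović et al., 2017, theorem 12).
- **(G5)** There are constants $\alpha,\ell$ such that every graph in $\mathcal F$ has a tree decomposition in which each torso has layered treewidth at most $\ell$ after deletion of at most $\alpha$ vertices (Robertson & Seymour, 2003; Dujmović et al., 2017, section 5).

We write $w_k(H)$ for $w_k$ of the specification consisting of all complete sets of $H$. It is an upper bound for every specification whose interaction graph is a spanning subgraph of $H$.

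**Lemma 12.** *If $H$ has layered treewidth at most $\ell$, where $\ell\ge1$, then $w_k(H)\le\ell(2k-1)-1$.*

*Proof:* Label each nonempty complete set by its lowest layer modulo $k$. A complete set meets at most two consecutive layers. Thus $H_a$ has no edge between layers $s$ and $s+1$ when $s\equiv a\pmod k$, and each component of $H_a$ lies within $k$ consecutive layers.

Root the tree decomposition, and let $T(v)$ be the highest bag containing $v$. Order the vertices by increasing depth of $T(v)$. We claim that $R_\infty(i)\subseteq T(i)$.

Suppose $T(v)$ is at or below $T(i)$, and $v'$ is adjacent to $v$. Then either $T(v')$ is also at or below $T(i)$, or else $v'\in T(i)$ and $v'<i$. Along a path that witnesses $j\in R_\infty(i)$, all interior vertices are of the first kind. If $j$ is also of the first kind, then $j<i$ forces $T(j)=T(i)$. In either case $j\in T(i)$, which proves the claim.

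Give $i$ as parents the earlier vertices of $T(i)$ whose layer differs from its own by at most $k-1$. There are at most $\ell(2k-1)-1$ of them, and lemma 8 applies. □

**Lemma 13.** *Let $H=H'\cup H''$, where the vertex sets $V'$ and $V''$ intersect in a set $C$ that is complete in both graphs. If $C\subseteq Y\subseteq V''$, then*

$$w_k(H)\le\max\{w_k(H'),\ w_k(H''-Y)+|Y|\}.$$

*Here a graph without vertices has $w_k=0$.*

*Proof:* Let $D'$ and $D''$ be optimal structures for $H'$ and $H''-Y$. Start with $D'$. Add the vertices of $Y\setminus C$ one at a time, each with all earlier vertices of $Y$ as parents. Then add $D''$, giving each of its vertices $Y$ as extra parents. The width satisfies the stated bound.

Every complete set of $H$ is complete in $H'$ or in $H''$, so we can split $f_a=f'_a+f''_a$ accordingly. For each fixed $\mathbf x_Y$, apply lemma 2 to $D''$ and the functions $f''_a(\mathbf x_Y,\cdot)$. This gives a positive function $q''$ with

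$$q''e^{f''_a}=N_a(\mathbf x_Y)\,P''_a(\mathbf x_{V''\setminus Y}\mid\mathbf x_Y),$$

where each $P''_a(\cdot\mid\mathbf x_Y)$ is a distribution that factorizes according to $D''$.

Let $M_a(\mathbf x_C)$ be the sum of $N_a$ over $\mathbf x_{Y\setminus C}$. Since $C$ is complete in $H'$, lemma 2 gives a factor $q'$ for $D'$ and the functions $f'_a+\ln M_a$. Then

$$q'q''e^{f_a}=\big(q'e^{f'_a}M_a\big)\cdot\frac{N_a}{M_a}\cdot P''_a$$

is the required factorization. □

The next lemma supplies the blocks for lemma 10. We write $\partial U$ for the set of vertices outside $U$ that have a neighbour in $U$.

**Lemma 14.** *Let $\mathcal F$ be a proper minor-closed family. Every graph in $\mathcal F$ with at least $b$ vertices has a set $B$ of exactly $b$ vertices with $|\partial B|=O(\sqrt b)$.*

*Proof:* Apply (G3) recursively, listing each separator before its two parts. This orders any $N$-vertex graph in $\mathcal F$ so that every final segment has at most $c\sqrt N$ outside neighbours, for a constant $c\ge1$. Indeed, these neighbours lie in the separators along one branch of the recursion, whose size bounds decrease geometrically.

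Choose a smallest set $U$ with $N=|U|\ge b$ and $|\partial U|\le20c\sqrt N$. Such a set exists, since the whole vertex set qualifies. Suppose $N\ge\max\{3b,400c^2\}$. Then $U\cup\partial U$ has at most $2N$ vertices. Order the subgraph it induces as above, and take a final segment $F$ containing $\lfloor N/2\rfloor$ vertices of $U$. Its set $M$ of outside neighbours in that subgraph has size at most $c\sqrt{2N}\le N/6$.

The sets $U_1=U\cap F$ and $U_2=U\setminus(F\cup M)$ each have at least $N/3\ge b$ vertices. Moreover,

$$\partial U_1\subseteq M\cup(\partial U\cap F),\qquad \partial U_2\subseteq M\cup(\partial U\setminus F).$$

Hence $|\partial U_1|+|\partial U_2|\le(20+2\sqrt2)c\sqrt N<23c\sqrt N$. But minimality of $U$ makes this sum larger than $40c\sqrt{N/3}>23c\sqrt N$.

This contradiction shows that $N=O(b)$. Order the subgraph induced by $U$ as above, and let $B$ be its last $b$ vertices. Then $|\partial B|\le21c\sqrt N$. □

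**Lemma 15.** *Let $H$ be the $m\times m$ grid, where $m\ge2$, with $d$ values per attribute.*

*a) If $k\ge2m-1$, then $w_k(\mathcal S)\ge m-1$.*

*b) If $k>m^2d^m$, then almost no model is represented by any structure of width less than $m$.*

*c) If $k\ge2m^5$, then some single model is represented by no structure of width less than $m-1$.*

*Proof:* a) Take any ordering. Among all rows and columns, choose one whose earliest vertex $i$ is as late as possible. By symmetry, suppose it is a row. Each of the $m-1$ columns not containing $i$ has a vertex before $i$. Walk from $i$ along its row to such a column, and then along the column towards that vertex. Stop at the first vertex that precedes $i$. The path has at most $2m-2$ edges, and its interior comes after $i$. So $|R_{2m-2}(i)|\ge m-1$, and theorem 7 applies.

b) The grid has treewidth $m$. A structure of width less than $m$ therefore satisfies the first hypothesis of lemma 11, and it has $p<m^2d^m\le k-1$. There are finitely many such structures.

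c) At most $m^4$ paths consist of one row segment and one column segment. Give each of them $2m-2$ classes of its own, with log odds $h,2h,\dots,(2m-2)h$ against class 0, where $h$ is given by (5). Give any remaining classes log odds zero. The proof of theorem 7 applies to this one model for every such path, and part a) uses only such paths. □

*Proof of theorem 4:* Part a) follows from theorem 5 and (G1). The largest degeneracy of a planar graph is $5$.

For the upper bound in b), put $b=\lceil\log_dk\rceil$. While more than $b$ vertices remain, apply lemma 14 to the remaining graph and remove the set it gives. Let the final remainder be $B_1$, and list the removed sets after it in reverse order of removal. Then $|C_s|=O(\sqrt b)$ for all $s$. Lemma 10 and (8) give width $b+O(\sqrt b)$. For the lower bound, use (G2) and lemma 15b with the largest $m$ such that $m^2d^m<k$. This $m$ is $\log_dk-O(\log\log k)$.

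The lower bound in c) follows from (G2) and lemma 15a with $m=\lfloor(k+1)/2\rfloor$; it is trivial for $k=2$. For planar graphs, (G4) and lemma 12 give the upper bound $6k-4$.

For a general family, root the decomposition in (G5) and add its torsos one at a time, parents before children. Each new torso meets the previous ones in a set $C$ that is complete on both sides. A complete set in a torso has at most $\alpha+2\ell$ vertices, since its undeleted vertices lie in one bag and two layers. Apply lemma 13, with $Y$ consisting of $C$ and the deleted vertices of the new torso. By lemma 12, the width never exceeds

$$\ell(2k-1)-1+2\alpha+2\ell=O(k).$$

The union of the torsos contains $H$, which completes the proof. □

## 5. Related Work

Heckerman and Meek (1997) wrote the posterior of a BNC as a softmax polynomial regression. Roos et al. (2005) proved equivalence with an unconstrained regression for subperfect graphs, and Guo et al. (2005) studied the corresponding normalization constraints in margin-based training.

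The closest work is that of Feelders and Ivanovs (n.d.), whose distinction between matched and unmatched coefficients prompted our question. Their theorem compares a structure with its own associated specification. For a prescribed specification it yields the treewidth bound (3), which can be of order $\sqrt n$ for planar graphs. We know of no earlier improvement on that bound, or of an earlier account of its dependence on the number of classes.

Varando et al. (2015) describe the decision functions of BNCs by polynomials. Varando et al. (2018) show that, for two classes, every sum of clique functions is the log odds of an undirected Markov classifier. Theorem 3 shows that any acyclic orientation of the same graph also suffices. The necessity argument in theorem 5 is a form of the XOR obstruction of Ling and Zhang (2002). Parameter counting for independence constraints under an unknown reweighting, as in lemma 11, is related to the work of Evans and Didelez (2015) on selection bias.

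The graph-theoretic techniques are established ones. The labels in lemma 12 follow the shifting method of Baker (1994). The ordering in that lemma is the one used by van den Heuvel and Wood (2018) to bound strong colouring numbers by layered treewidth. Linear bounds on those numbers for minor-closed families are due to van den Heuvel et al. (2017). Lemma 14 is a variant of the divisions of Frederickson (1987), and lemma 15a adapts the usual row-and-column argument for grids.

## 6. Examples

**A threshold at every number of classes.** Let $H$ be the path $v_0,\dots,v_r$, with $r\ge2$. Give $v_0$ and $v_r$ no attribute parents, and give $v_s$ the parents $v_{s-1}$ and $v_r$ for $0<s<r$. In the ordering $v_0,v_r,v_1,\dots,v_{r-1}$, the only missing fill-in arc is $v_0\to v_r$, and it comes from a path with $r$ edges. By theorem 9c, this structure contains the specification if and only if $k\le r$.

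**Images.** Take a $28\times28$ grid of binary pixels, with interactions between horizontal and vertical neighbours. Triangulation requires 28 parents.

Use column number minus row number as the layer. Use each run of 29 consecutive pixels in row order as a bag. Each bag meets each layer at most once, so lemma 12 gives $w_k\le2k-2$.

For $k\le16$, we can also apply lemma 10 to $2\times2$ blocks in row order. The width (8) is then at most $3+4+2=9$. Together with theorems 3 and 5, and the argument of lemma 15a on subgrids, this gives table 1.

| Classes | Approximation | Almost all models | All models | Triangulation |
|---|---|---|---|---|
| 2 | 2 | 2 | 2 | 28 |
| 3 | 2 | at most 4 | at most 4 | 28 |
| 10 | 2 | at most 9 | between 4 and 18 | 28 |

*Table 1. Number of attribute parents needed for a $28\times28$ binary image. All entries are proved bounds.*

## 7. Conclusion

The number of parents that a BNC needs in order to reproduce an LR specification runs from the degeneracy of the interaction graph, for two classes, to its treewidth, for many classes. On proper minor-closed families of unbounded treewidth it grows linearly in the number of classes. The growth becomes logarithmic if a null set of models may be omitted, and disappears if approximation is enough. These results concern the posterior only. In particular, the constructions of theorem 5 and lemma 10 may use very small probabilities and need not model the attributes well.

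Two questions remain open. First, we have not determined $w_k$ for an arbitrary graph when $3\le k<n$. If $w_k(\mathcal F)$ is finite for every $k$, theorem 7 shows that each strong colouring number is bounded on $\mathcal F$, which means that $\mathcal F$ has bounded expansion (Zhu, 2009). We do not know whether the converse holds. Second, if the structure may be chosen after seeing the coefficients, lemma 15c and theorem 4 place the planar worst case between $\Omega(k^{1/5})$ and $O(k)$, and we do not know its exact order.

## References

Alon, N., Seymour, P., & Thomas, R. (1990). A separator theorem for nonplanar graphs. *Journal of the American Mathematical Society*, 3, 801–808.

Baker, B. S. (1994). Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41, 153–180.

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real algebraic geometry*. Springer.

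Dujmović, V., Morin, P., & Wood, D. R. (2017). Layered separators in minor-closed graph classes with applications. *Journal of Combinatorial Theory B*, 127, 111–147.

Evans, R. J., & Didelez, V. (2015). Recovering from selection bias using marginal structure in discrete models. *UAI Workshop on Advances in Causal Inference*.

Feelders, A., & Ivanovs, J. (n.d.). Discriminative structure learning of Bayesian network classifiers through logistic regression. Manuscript.

Frederickson, G. N. (1987). Fast algorithms for shortest paths in planar graphs, with applications. *SIAM Journal on Computing*, 16, 1004–1022.

Guo, Y., Wilkinson, D., & Schuurmans, D. (2005). Maximum margin Bayesian networks. *Proceedings of the 21st Conference on Uncertainty in Artificial Intelligence*.

Heckerman, D., & Meek, C. (1997). Embedded Bayesian network classifiers. Technical report, Microsoft Research. arXiv:1910.09715.

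van den Heuvel, J., Ossona de Mendez, P., Quiroz, D., Rabinovich, R., & Siebertz, S. (2017). On the generalised colouring numbers of graphs that exclude a fixed minor. *European Journal of Combinatorics*, 66, 129–144.

van den Heuvel, J., & Wood, D. R. (2018). Improper colourings inspired by Hadwiger's conjecture. arXiv:1704.06536.

Kierstead, H. A., & Yang, D. (2003). Orderings on graphs and game coloring number. *Order*, 20, 255–264.

Lauritzen, S. L. (1996). *Graphical models*. Oxford University Press.

Ling, C. X., & Zhang, H. (2002). The representational power of discrete Bayesian networks. *Journal of Machine Learning Research*, 3, 709–721.

Mader, W. (1967). Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Mathematische Annalen*, 174, 265–268.

Robertson, N., & Seymour, P. D. (1986). Graph minors V: Excluding a planar graph. *Journal of Combinatorial Theory B*, 41, 92–114.

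Robertson, N., & Seymour, P. D. (2003). Graph minors XVI: Excluding a non-planar graph. *Journal of Combinatorial Theory B*, 89, 43–76.

Roos, T., Wettig, H., Grünwald, P., Myllymäki, P., & Tirri, H. (2005). On discriminative Bayesian network classifiers and logistic regression. *Machine Learning*, 59, 267–296.

Rose, D. J., Tarjan, R. E., & Lueker, G. S. (1976). Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing*, 5, 266–283.

Varando, G., Bielza, C., & Larrañaga, P. (2015). Decision boundary for discrete Bayesian network classifiers. *Journal of Machine Learning Research*, 16, 2725–2749.

Varando, G., Bielza, C., Larrañaga, P., & Riccomagno, E. (2018). Markov property in generative classifiers. arXiv:1811.04759.

Zhu, X. (2009). Colouring graphs with bounded generalized colouring number. *Discrete Mathematics*, 309, 5562–5568.
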